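\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\ww}{\mathbf{w}}

\begin{document}

\title{A Short Proof of Equilibrium Existence and Uniqueness for Winners-Pay Quasi-Proportional Auctions with Power Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Equilibrium Proof for Quasi-Proportional Auctions}
\institute{}
\maketitle

\begin{abstract}
A winners-pay quasi-proportional auction with weight function $x^p$ divides an item in proportion to the $p$th powers of the bids and charges each bidder their bid per unit received. For every $p>0$, Wen, Bax, and Li proved that a pure-strategy Nash equilibrium exists above any vector of lower bounds that satisfies a certain system of inequalities. They proved uniqueness when one bidder has a high value and all others share a lower one. We obtain both results from one observation: the coordinatewise supremum of their lower bounds is the only pure-strategy equilibrium. This holds for every $p>0$ and any two or more bidders with positive values. The proof takes one derivative, one supremum, and one sum, and it invokes no fixed-point theorem. For their special case we also recover their bounds on the bids, with a stronger lower bound on the ratio of the high bid to the low bid.
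\end{abstract}

\section{Introduction}

A quasi-proportional auction splits one item among $n$ bidders according to the weights of their bids. Given a bid vector $\bb$ and a weight function $f$, bidder $i$ receives
\[
a_i(\bb)=\frac{f(b_i)}{\sum_j f(b_j)}.
\]
In the winners-pay version, a bidder with value $v_i$ has utility
\[
u_i(\bb)=a_i(\bb)\,(v_i-b_i).
\]
Throughout, $n\ge2$, values are positive, and bids are nonnegative. Except in Corollary~\ref{cor:general}, $f(x)=x^p$ with $p>0$. If all bids are zero, any nonnegative shares with total at most one may be awarded. \emph{Equilibrium} means pure-strategy Nash equilibrium for the given values.

Why does the equilibrium need an argument of its own? For $p\le1$, Mirrokni et al.~\cite{mirrokni} obtain existence and uniqueness from Rosen's theory of concave games~\cite{rosen}. For $p>1$, utility is no longer concave in the bidder's own bid. Wen, Bax, and Li~\cite{wen} cover all $p>0$ with two main theorems. Their Theorem~3 places an equilibrium above given lower bounds. Its proof uses a second-derivative analysis, continuity of best responses, and Brouwer's theorem. Their Theorem~4 gives uniqueness and bid bounds when one bidder has a high value and the rest share a lower one. Its proof uses a symmetry lemma, an elimination of variables, and two lemmas on the roots of the resulting equation. They leave uniqueness for general values and $p>1$ open. A companion note~\cite{bax} applies the Brouwer argument to exponential weights and writes the first-order condition in terms of allocations, as we do below.

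Other methods are available for closely related games. If $v_i-b_i$ is read as a price, the auction resembles price competition with attraction demand, for which Gallego et al.~\cite{gallego} prove existence and uniqueness. Nocke and Schutz treat such pricing games by aggregation~\cite{ns18}, and they give a simple existence proof by an ordinal potential~\cite{ns25}. Garimidi, Neuder, and Roughgarden~\cite{garimidi} prove existence and uniqueness for the procurement counterpart of the auction by reducing the first-order conditions to one scalar unknown. Heymann and Jofr\'e~\cite{heymann} combine Tarski's theorem with a scaling argument for a class of Bayesian bidding games. In view of this work, uniqueness for general values is to be expected. What we offer is the proof.

Two of our ideas are classical. Taking the supremum of all solutions of a monotone system of inequalities is the device in Tarski's proof~\cite{tarski}, and it underlies the theory of games with strategic complementarities~\cite{milgrom}. Deducing uniqueness from a greatest solution and a conserved total is familiar from the work of Eisenberg and Noe on clearing payments~\cite{eisenberg}. We apply these ideas directly to the inequalities of~\cite{wen}, and we use no result from any of these papers. Our contributions are:

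\begin{enumerate}
\item We show that the supremum of the lower bounds of~\cite{wen} is the unique equilibrium. This one short argument gives their Theorem~3, and it gives uniqueness for arbitrary positive values.
\item We deduce all of their Theorem~4. If the high value is $\alpha>1$ times the low value, we improve their lower bound on the ratio of the bids from $\alpha^{1/(2p+1)}$ to $\alpha^{1/(p+1)}$.
\end{enumerate}

\section{The Equilibrium as the Greatest Lower-Bound Vector}

This section treats arbitrary positive values. We first express equilibrium as a system of equations. We then relax the equations to inequalities and take the greatest solution. Vectors are compared coordinatewise.

\subsection{The Best-Response Condition}

Let $s_i(\bb)=\sum_{j\ne i}f(b_j)$ be the weight competing with bidder $i$. For $x\ge0$ and $s>0$, define
\[
\varphi(x,s)=x+\frac{x}{p}\Bigl(1+\frac{x^p}{s}\Bigr).
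\]
This function is continuous, strictly increasing in $x$, and nonincreasing in $s$. A bidder with value $v$ who bids $x>0$ against weight $s$ has marginal utility of the same sign as $v-\varphi(x,s)$. This yields the usual first-order characterization.

\begin{lemma}\label{lem:foc}
A vector $\bb$ is an equilibrium if and only if all its bids are positive and
\begin{equation}\label{eq:foc}
\varphi(b_i,s_i(\bb))=v_i\qquad\text{for all }i.
\end{equation}
\end{lemma}

The few lines of verification are in the appendix. Since $1+b_i^p/s_i=1/(1-a_i)$, Equation~\ref{eq:foc} can also be written
\begin{equation}\label{eq:share}
v_i=b_i+\frac{b_i}{p\,(1-a_i(\bb))}.
\end{equation}

\subsection{Existence, Lower Bounds, and Uniqueness}

Let $W$ be the set of vectors $\ww\ge0$ with at least two positive entries such that
\begin{equation}\label{eq:W}
\varphi(w_i,s_i(\ww))\le v_i\qquad\text{for all }i.
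\end{equation}
Rearranged, this reads $w_i\le v_i\big/\bigl(1+\frac1p(1+f(w_i)/s_i(\ww))\bigr)$, which is exactly the condition on lower bounds in~\cite{wen}.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $p>0$, and $v_1,\ldots,v_n>0$. The auction has exactly one equilibrium $\bb^*$, given by
\[
b_i^*=\sup_{\ww\in W}w_i .
\]
In particular, $\bb^*\in[w_1,v_1]\times\cdots\times[w_n,v_n]$ for every $\ww\in W$.
\end{theorem}

\begin{proof}
The set $W$ contains the constant vector with entries
\begin{equation}\label{eq:c}
c=\frac{p\,\min_j v_j}{1+p+\frac1{n-1}},
\end{equation}
for which the left side of Inequality~\ref{eq:W} is $\min_j v_j$. Also, $w_i\le v_i$ on $W$, because $x\le\varphi(x,s)$. So the suprema satisfy $0<c\le b_i^*\le v_i$.

\emph{Existence.} Every $\ww\in W$ has $s_i(\ww)\le s_i(\bb^*)$, and hence $\varphi(w_i,s_i(\bb^*))\le v_i$. Letting $w_i$ approach its supremum gives
\[
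\varphi(b_i^*,s_i(\bb^*))\le v_i\qquad\text{for all }i.
\]
Suppose this is strict for some $i$, and raise that one bid slightly. Inequality $i$ survives by continuity. The other inequalities survive because their competing weights grow. The new vector is in $W$, contradicting the definition of $b_i^*$. So equality holds for all $i$, and $\bb^*$ is an equilibrium by Lemma~\ref{lem:foc}.

\emph{Uniqueness.} Any equilibrium $\bb$ is in $W$ by Lemma~\ref{lem:foc}, so $\bb\le\bb^*$. By Equation~\ref{eq:share}, $b_i<v_i$ and $b_i/(v_i-b_i)=p(1-a_i(\bb))$. The allocations sum to one, so
\begin{equation}\label{eq:sum}
\sum_{i=1}^n\frac{b_i}{v_i-b_i}=p\,(n-1).
\end{equation}
The same equation holds for $\bb^*$. Each term is strictly increasing in $b_i$ on $(0,v_i)$, so $\bb\le\bb^*$ forces $\bb=\bb^*$. \qed
\end{proof}

\section{One High-Value Bidder and Equal Rivals}

Now let $v_1=\alpha>1$ and $v_2=\cdots=v_n=1$, the case called OLOS in~\cite{wen}. Uniqueness is already settled, so it remains to read off the properties of the bids.

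\subsection{Bounds on the Equilibrium Bids}

\begin{theorem}\label{thm:olos}
For OLOS with $n\ge2$, $\alpha>1$, and $p>0$, there is exactly one equilibrium $\bb^*$. It satisfies:
\begin{enumerate}
\item $b_2^*=\cdots=b_n^*$;
\item $\dfrac{p}{1+p+\frac1{n-1}}\le b_2^*<\dfrac{p}{1+p}$;
\item $\alpha^{1/(2p+1)}<\alpha^{1/(p+1)}<b_1^*/b_2^*<\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives existence and uniqueness. Exchanging the bids of two bidders with equal values gives an equilibrium again, so uniqueness implies the first claim. The second claim follows from $b_2^*\ge c$ and $1=\varphi(b_2^*,s_2(\bb^*))>(1+1/p)\,b_2^*$.

For the third, put $z=b_1^*/b_2^*$ and divide Equation~\ref{eq:foc} for bidder~1 by that for bidder~2:
\begin{equation}\label{eq:z}
\alpha=z\,\frac{p+A}{p+B},\qquad\text{where}\quad
A=\frac{z^p+n-1}{n-1},\quad B=\frac{z^p+n-1}{z^p+n-2}.
\end{equation}
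If $z\le1$, then $A\le B$ and $\alpha\le1$, which is false. So $z>1$ and $A>B$, whence
\[
1<\frac{p+A}{p+B}<\frac AB=\frac{z^p+n-2}{n-1}\le z^p .
\]
Multiplying by $z$ gives $z<\alpha<z^{p+1}$. \qed
\end{proof}

\subsection{Computing the Revenue}

In Equation~\ref{eq:z}, $A$ increases with $z$ and $B$ decreases, so the right side is strictly increasing in $z$. The equation therefore determines $z$, which can be found by bisection. With denominators cleared, it is the equation $h(z)=0$ of~\cite{wen}. The low bid and the revenue $R=\sum_i a_i(\bb^*)\,b_i^*$ are then
\[
b_2^*=\frac{p}{p+B},\qquad R=\frac{z^{p+1}+n-1}{z^p+n-1}\;b_2^* .
\]

\section{Discussion}

The lower bounds of~\cite{wen} determine the equilibrium, and this is why the proof is short. The bounds hold by the definition of $\bb^*$, existence holds because a greatest solution has no slack, and uniqueness is the single sum in Equation~\ref{eq:sum}.

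The other approaches need an auxiliary object and further steps. A reduction to one scalar unknown, in the manner of~\cite{garimidi,ns18}, defines each share implicitly as a function of that unknown and then solves an equation for it. The lower bounds would require an additional comparison. The potential method of~\cite{ns25} gives existence here by maximizing $\prod_i b_i^p(v_i-b_i)\big/\sum_j b_j^p$, but uniqueness and the lower bounds require more argument. The lattice route of~\cite{heymann} establishes monotone best responses, applies Tarski's theorem, and then rescales one equilibrium against another. Our proof needs no best-response map, implicit function, potential, concavity, or rescaling.

Because it does not rescale bids, the proof also carries over to other weights, including the weights $e^{\gamma x}-1$, $\gamma>0$, of~\cite{bax}. The appendix gives the changes.

\begin{corollary}\label{cor:general}
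Let $f$ be continuous on $[0,\infty)$ with $f(0)=0$. Suppose that on $(0,\infty)$ it has a continuous positive derivative and $f/f'$ is nondecreasing. Then the winners-pay auction with $n\ge2$ bidders and positive values has exactly one equilibrium.
\end{corollary}

We have not addressed mixed equilibria, or the choice of a revenue-maximizing $p$, which is studied numerically in~\cite{wen}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:foc}}

No equilibrium has a zero bid. If all bids are zero, some bidder $i$ receives at most half the item and gains by bidding $v_i/3$. Otherwise a bidder $i$ who bids zero receives nothing and gains by bidding $v_i/2$.

Now consider a bidder with value $v$ who bids $x$ against weight $s>0$. The allocation $a=f/(f+s)$ has derivative $a'=f's/(f+s)^2>0$ for $x>0$. So the utility $u=a\,(v-x)$, which is continuous on $[0,\infty)$, satisfies
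\[
u'=a'\Bigl(v-x-\frac{a}{a'}\Bigr)
=a'\Bigl(v-x-\frac{f}{f'}\Bigl(1+\frac fs\Bigr)\Bigr)
=a'\,\bigl(v-\varphi(x,s)\bigr).
\]
A positive best response $b$ must therefore have $\varphi(b,s)=v$. Conversely, if $\varphi(b,s)=v$, then $u'>0$ on $(0,b)$ and $u'<0$ on $(b,\infty)$, because $\varphi$ is strictly increasing in $x$. So $b$ is the best response. \qed

\subsection{Proof of Corollary~\ref{cor:general}}

Let $g=f/f'$. As $x\downarrow0$ we have $\log f\to-\infty$, so the monotone derivative $1/g$ of $\log f$ is unbounded. Hence $g$ extends continuously with $g(0)=0$. Redefine
\[
\varphi(x,s)=x+g(x)\Bigl(1+\frac{f(x)}{s}\Bigr).
\]
This has the same continuity and monotonicity as before, and the proof of Lemma~\ref{lem:foc} is unchanged. The proof of Theorem~\ref{thm:main} needs two changes. In place of Equation~\ref{eq:c}, take any sufficiently small $c>0$, which works because $g(c)\to0$. In place of Equation~\ref{eq:sum}, the equilibrium condition gives
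\[
\sum_{i=1}^n\frac{g(b_i)}{v_i-b_i}=n-1,
\]
and each term is again strictly increasing on $(0,v_i)$. \qed

\end{document}
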